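\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cc}{Corollary}
\theoremstyle{remark}
\newtheorem{Rk}{Remark}
\newtheorem{Not}{Notation}

\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of a discrete input-to-state stability criterion for non-uniform linear hyperbolic balance laws with additive disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banda and Weldegiyorgis gave three matrix conditions which, together with a CFL condition, make a weighted $L^2$-energy an input-to-state stability (ISS) Lyapunov function for a split upwind discretisation of linear balance laws with boundary feedback. We give a short, self-contained proof of their theorem, with the same decay rate and constants. The advection step, disturbance included, combines three values with non-negative coefficients, so one use of the Cauchy--Schwarz inequality replaces the expansion of the energy. The Lyapunov estimate becomes a chain of four inequalities, one for each hypothesis. As in the original proof, the CFL condition must cover the ghost-cell speeds used by the scheme. An example shows that the statement is false otherwise.
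\end{abstract}

\noindent Keywords: Lyapunov function, balance laws, boundary feedback, upwind scheme\\
AMS: 65M08, 65M12, 93D25

\section{Introduction}\label{sec:intro}

This paper concerns the $k\times k$ system of balance laws
\begin{equation}\label{eq:pde}
\partial_t W+\Lambda(x)\partial_x W+\Pi(x)W=\Psi(x,t),\qquad x\in[0,l],\ t\ge 0,
\end{equation}
with state $W(x,t)\in\R^k$ and disturbance $\Psi(x,t)\in\R^k$. Here $\Pi(x)\in\R^{k\times k}$ and $\Lambda=\diag\{\Lambda^+,-\Lambda^-\}$, where $\Lambda^+$ and $\Lambda^-$ are positive diagonal matrices of orders $m$ and $k-m$. On vectors and diagonal weights, the superscripts $+$ and $-$ select the first $m$ and the last $k-m$ entries. The initial condition and the boundary feedback are
\begin{equation}\label{eq:bc}
W(x,0)=W_0(x),\qquad
\begin{bmatrix}W^+(0,t)\\ W^-(l,t)\end{bmatrix}
=K\begin{bmatrix}W^+(l,t)\\ W^-(0,t)\end{bmatrix},\qquad
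K=\begin{bmatrix}0&K^-\\ K^+&0\end{bmatrix}\in\R^{k\times k}.
\end{equation}

Our purpose is to simplify the proof of the main result of Banda and Weldegiyorgis \cite[Theorem~2]{BW}. That result says that a split upwind scheme for \eqref{eq:pde}--\eqref{eq:bc} is input-to-state stable under a CFL condition and three matrix conditions on a diagonal weight. It is restated as Theorem~\ref{thm:main} below. We make explicit that the CFL condition includes the ghost-cell speeds, which the proof in \cite{BW} also requires (Remark~\ref{rk:cfl}).

Weighted $L^2$-Lyapunov functions are a standard tool for the boundary stabilisation of hyperbolic systems \cite{BC,CAB}. For ISS in general see \cite{Sontag}, and for ISS-Lyapunov functions for balance laws see \cite{PM}. Discrete Lyapunov functions were studied for conservation laws in \cite{BH}, for balance laws in \cite{BW18,GH,GS}, with boundary disturbances in \cite{WB}, and in several space dimensions in \cite{HHMT,YY}.

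The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. It expands the energy of the updated state and rewrites one cross term by a polarisation identity. Two further cross terms are bounded by Young's inequality, and the result is regrouped until the numerical viscosity appears with a sign. The boundary estimate is quoted from \cite{BW18}, and the argument ends with a Gronwall lemma proved for sufficiently small time steps.

In the proof given here the square is never expanded, so no cross terms or viscosity terms arise. It rests on the classical fact that an undisturbed upwind step is a convex combination. The closest use of this fact that we know is by Yang and Yong \cite[Lemma~3.4]{YY}, who apply Jensen's inequality and an index shift to kinetic models with constant speeds and no disturbance. We let the disturbance enter the same combination as a third value, $\Psi/\xi$, with coefficient $\xi\dt$, where $\xi>0$ is the parameter of the theorem. One inequality then handles transport and disturbance together, and yields exactly the factors $1+\xi\dt$ and $1/\xi+\dt$ of \cite{BW}. The source step and the index shift each take one identity. These two identities are not new: see \cite[(40)]{BW} and \cite[(44)]{WB}.

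Section~\ref{sec:cont} recalls the continuous estimate as motivation. Section~\ref{sec:disc} contains the main proof and uses only the notation of Section~\ref{sec:cont}. Two examples are given in Section~\ref{sec:appl}.

\section{Boundary feedback for ISS}\label{sec:cont}

\begin{Not}
For symmetric matrices, $X\ge Y$ and $X>Y$ mean that $X-Y$ is positive semi-definite and positive definite, respectively. A \emph{weight} is a positive diagonal matrix $P=\diag\{P^+,P^-\}$ depending on the position in $[0,l]$ or on the grid cell. Its smallest and largest diagonal entries over the domain are denoted by $\zeta$ and $\beta$.
\end{Not}

The following is \cite[Theorem~1]{BW}, with one sign corrected. Its proof is the usual energy argument \cite{BC,PM}, for which no novelty is claimed.

\begin{Thm}[Continuous stability]\label{thm:cont}
Let $\Lambda$ and the weight $P$ be of class $C^1$, let $\Pi$ and $\Psi$ be continuous, and let $\xi>0$. Suppose that $Q:=-(\Lambda P)'+\Pi^\top P+P\Pi-\xi P>0$ on $[0,l]$ and that
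\begin{equation}\label{eq:H}
H:=\diag\{(\Lambda^+P^+)(l),(\Lambda^-P^-)(0)\}
-K^\top\diag\{(\Lambda^+P^+)(0),(\Lambda^-P^-)(l)\}K\ge0 .
\end{equation}
Choose $\eta>0$ with $Q\ge\eta P$ on $[0,l]$, and set $\cL=\int_0^lW^\top PW\,dx$. Then
$\cL'\le-\eta\cL+\frac{\beta}{\xi}\|\Psi(\cdot,t)\|_{L^2}^2$
along solutions of \eqref{eq:pde}--\eqref{eq:bc} in $C^1_tL^2_x\cap C^0_tH^1_x$, and every $L^2$-solution satisfies
\begin{equation}\label{eq:contISS}
\zeta\|W(\cdot,t)\|_{L^2}^2\le \beta e^{-\eta t}\|W_0\|_{L^2}^2
+\frac{\beta}{\eta\xi}\sup_{0\le s\le t}\|\Psi(\cdot,s)\|_{L^2}^2 .
\end{equation}
\end{Thm}

\begin{proof}
For a solution in the stated class, \eqref{eq:pde} and Young's inequality give
\[
\partial_t(W^\top PW)+\partial_x(W^\top\Lambda PW)
=-W^\top(Q+\xi P)W+2W^\top P\Psi
\le-\eta W^\top PW+\tfrac1\xi\Psi^\top P\Psi .
\]
The flux term integrates to $z^\top Hz\ge0$, where $z=(W^+(l,t),W^-(0,t))$. This proves the bound on $\cL'$. Multiplying it by $e^{\eta t}$ and integrating gives \eqref{eq:contISS}.

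The operator $-\Lambda\partial_x-\Pi$, defined on the $H^1$ functions that obey the feedback law, generates a strongly continuous semigroup on $L^2$ \cite[Appendix~A]{BC}. Solutions therefore lie in the stated class when $W_0$ is in this domain and $\Psi\in C^1_tL^2_x$. Such data are dense, so \eqref{eq:contISS} extends to all $L^2$-solutions by Duhamel's formula.
\end{proof}

\begin{Rk}
In \cite[(13)]{BW} the last block of \eqref{eq:H} is printed with a minus sign, which would leave $K^+$ unrestricted. The plus sign agrees with \cite[(13)]{WB}. The discrete theorem is not affected.
\end{Rk}

\section{Numerical boundary feedback and ISS}\label{sec:disc}

Let $\dx=l/J$, $\dt=T/N$, $x_j=(j+\frac12)\dx$ and $t^n=n\dt$. Unless stated otherwise, $0\le j\le J-1$ and $0\le n\le N-1$. The scheme of \cite[(24)]{BW} consists of an upwind step followed by a source step:
\begin{subequations}\label{eq:scheme}
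\begin{align}
\widetilde W_j^{\pm,n}&=W_j^{\pm,n}-\frac{\dt}{\dx}\Lambda^\pm_{j\mp1}\bigl(W_j^{\pm,n}-W_{j\mp1}^{\pm,n}\bigr)+\dt\,\Psi_j^{\pm,n},\label{eq:adv}\\
W_j^{n+1}&=(I-\dt\,\Pi_j)\widetilde W_j^n.\label{eq:src}
\end{align}
\end{subequations}
The speeds $\Lambda_j^\pm$, including the ghost-cell speeds $\Lambda^+_{-1}$ and $\Lambda^-_J$, are positive diagonal matrices. The initial values $W_j^0$ and the disturbances $\Psi_j^n$ are arbitrary. The ghost values are defined by
\begin{equation}\label{eq:dbc}
\begin{bmatrix}W_{-1}^{+,n}\\ W_J^{-,n}\end{bmatrix}=Kz^n,\qquad
z^n:=\begin{bmatrix}W_{J-1}^{+,n}\\ W_0^{-,n}\end{bmatrix}.
\end{equation}
For $n=0$ this is the compatibility condition of \cite{BW}.

\begin{Not}
For a grid function $V=(V_j)$ and non-negative diagonal matrices $D=(D_j)$, write
\[
\|V\|_D^2=\dx\sum_{j=0}^{J-1}V_j^\top D_jV_j,\qquad \|V\|=\|V\|_I .
\]
Products such as $DV$ are taken cell by cell.
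\end{Not}

\begin{Def}[Discrete ISS \cite{BW}]
The zero state of \eqref{eq:scheme}--\eqref{eq:dbc} is discrete ISS in the $L^2$-norm if, for some $\eta,\xi,C>0$, all solutions satisfy
\begin{equation}\label{eq:ISS}
\|W^{n+1}\|^2\le Ce^{-\eta t^{n+1}}\|W^0\|^2
+\frac C\eta\Bigl(\frac1\xi+\dt\Bigr)\max_{0\le s\le n}\|\Psi^s\|^2 .
\end{equation}
\end{Def}

\begin{Def}[Discrete ISS-Lyapunov function \cite{BW}]
For a weight $P$, the energy $\cL^n=\|W^n\|_P^2$ is a discrete ISS-Lyapunov function if, for some $\eta,\xi,\beta>0$, all solutions satisfy
\begin{equation}\label{eq:Lyap}
\frac{\cL^{n+1}-\cL^n}{\dt}\le-\eta\cL^n
+\beta\Bigl(\frac1\xi+\dt\Bigr)\max_{0\le s\le n}\|\Psi^s\|^2 .
\end{equation}
\end{Def}

\begin{Thm}[Discrete stability; {\cite[Theorem~2]{BW}}]\label{thm:main}
Let $\xi>0$, and let $(P_j)$ be a weight, extended by non-negative diagonal matrices $P_J^+$ and $P_{-1}^-$. Suppose that, for $j=0,\dots,J-1$,
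\begin{align}
A_j&:=\frac{\dt}{\dx}\diag\{\Lambda_{j-1}^+,\Lambda_{j+1}^-\}\le I,\tag{CFL}\label{CFL}\\
\Theta_j^\pm&:=\frac{1+\xi\dt}{\dx}\bigl(\Lambda_{j\mp1}^\pm P_j^\pm-\Lambda_j^\pm P_{j\pm1}^\pm\bigr)-\xi P_j^\pm>0,\tag{C1}\label{C1}\\
M_j&:=P_j\Pi_j+\Pi_j^\top P_j-\dt\,\Pi_j^\top P_j\Pi_j\ge0,\tag{C2}\label{C2}\\
G&:=\diag\{\Lambda_{J-1}^+P_J^+,\Lambda_0^-P_{-1}^-\}
-K^\top\diag\{\Lambda_{-1}^+P_0^+,\Lambda_J^-P_{J-1}^-\}K\ge0.\tag{C3}\label{C3}
\end{align}
Then $\cL^n=\|W^n\|_P^2$ is a discrete ISS-Lyapunov function for \eqref{eq:scheme}--\eqref{eq:dbc}, and the zero state is discrete ISS. More precisely, \eqref{eq:ISS} and \eqref{eq:Lyap} hold for every $\eta>0$ such that $\Theta_j^\pm\ge\eta P_j^\pm$ for all $j$. The constants $\zeta,\beta$ are the smallest and largest diagonal entries of $P_0,\dots,P_{J-1}$, and $C=\beta/\zeta$.
\end{Thm}

\begin{proof}
Such an $\eta$ exists by \eqref{C1}. Fix $n$ and omit it from $W,\widetilde W,\Psi,z$. Put
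\[
\rho=1+\xi\dt,\qquad
U_j=\begin{bmatrix}W_{j-1}^+\\ W_{j+1}^-\end{bmatrix},\qquad
B_j=\frac{\dt}{\dx}\diag\{\Lambda_j^+P_{j+1}^+,\Lambda_j^-P_{j-1}^-\},
\]
so that \eqref{eq:adv} reads $\widetilde W=(I-A)W+AU+\dt\,\Psi$. We claim that
\begin{align}
\cL^{n+1}&\le\|\widetilde W\|_P^2\tag{a}\label{a}\\
&\le\rho\Bigl(\|W\|_{(I-A)P}^2+\|U\|_{AP}^2+\tfrac{\dt}{\xi}\|\Psi\|_P^2\Bigr)\tag{b}\label{b}\\
&\le\rho\Bigl(\|W\|_{(I-A)P}^2+\|W\|_{B}^2+\tfrac{\dt}{\xi}\|\Psi\|_P^2\Bigr)\tag{c}\label{c}\\
&\le(1-\eta\dt)\cL^n+\dt\,\beta\bigl(\tfrac1\xi+\dt\bigr)\|\Psi\|^2.\tag{d}\label{d}
\end{align}

Step \eqref{a} is \eqref{C2}, because $(I-\dt\,\Pi_j)^\top P_j(I-\dt\,\Pi_j)=P_j-\dt\,M_j$.

For step \eqref{b}, each diagonal entry $a$ of $A_j$ lies in $[0,1]$ by \eqref{CFL}. The Cauchy--Schwarz inequality for the values $w,\,u,\,\psi/\xi$ with coefficients $1-a,\,a,\,\xi\dt$, whose sum is $\rho$, gives
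\[
\bigl((1-a)w+au+\dt\,\psi\bigr)^2\le\rho\Bigl((1-a)w^2+au^2+\tfrac{\dt}{\xi}\psi^2\Bigr).
\]
Apply this to each component of $\widetilde W_j$, multiply by the matching entry of $\dx\,P_j$, and sum.

Step \eqref{c} is \eqref{C3}. With $F_j^\pm=(W_j^\pm)^\top\Lambda_j^\pm P_{j\pm1}^\pm W_j^\pm$, telescoping and \eqref{eq:dbc} give
\[
\frac{\|W\|_B^2-\|U\|_{AP}^2}{\dt}
=\sum_{j=0}^{J-1}\bigl(F_j^+-F_{j-1}^++F_j^--F_{j+1}^-\bigr)
=F_{J-1}^++F_0^--F_{-1}^+-F_J^-=z^\top Gz .
\]

Step \eqref{d} is \eqref{C1}, because $\rho\bigl((I-A_j)P_j+B_j\bigr)=P_j-\dt\diag\{\Theta_j^+,\Theta_j^-\}\le(1-\eta\dt)P_j$ and $P_j\le\beta I$.

The chain proves \eqref{eq:Lyap}. Taken with $\Psi=0$ and $W^0\ne0$, it also shows that $q:=1-\eta\dt\ge0$. It can therefore be iterated:
\[
\cL^{n+1}\le q^{n+1}\cL^0+\beta\Bigl(\frac1\xi+\dt\Bigr)\dt\sum_{s=0}^nq^{n-s}\|\Psi^s\|^2 .
\]
Now \eqref{eq:ISS} follows from $q\le e^{-\eta\dt}$, $\dt\sum_{s\ge0}q^s=1/\eta$ and $\zeta I\le P_j\le\beta I$.
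\end{proof}

\begin{Rk}
Conditions \eqref{C1}--\eqref{C3} are conditions (36)--(38) of \cite{BW}. There the bracket in \eqref{C1} is written in the expanded form
$\Lambda_{j\mp1}^\pm(P_j^\pm-P_{j\pm1}^\pm)+(\Lambda_{j\mp1}^\pm-\Lambda_j^\pm)P_{j\pm1}^\pm$.
The constants $\eta$, $\beta$ and $C$ are also those of \cite{BW}. Non-negativity of $P_J^+$ and $P_{-1}^-$ is no restriction, since \eqref{C3} forces it. The proof does not use the block form of $K$, the regularity of the coefficients or the smallness of $\Psi$ assumed in \cite{BW}. It needs no condition on $\dt$ beyond the four hypotheses.
\end{Rk}

\begin{Rk}\label{rk:cfl}
Condition \eqref{CFL} bounds exactly the speeds that occur in \eqref{eq:adv}. In \cite{BW} the CFL condition is printed as a maximum over the cells $0\le j\le J-1$, without mention of $\Lambda_{-1}^+$ and $\Lambda_J^-$. The proof there needs the bound for these two matrices as well, when it discards the viscosity term to reach \cite[(43)]{BW} at $j=0$ and $j=J-1$. The printed condition implies \eqref{CFL} whenever the ghost-cell speeds do not exceed the largest interior speed, for instance when they are copied from the adjacent cells. If they are left unrestricted, the statement is false; see Section~\ref{sec:ghost}.
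\end{Rk}

For constant speeds this distinction disappears, and Theorem~\ref{thm:main} specialises to \cite[Corollary~2]{BW}.

\begin{Cc}\label{cor}
Let $\Lambda^\pm$ be constant with $\dt\,\Lambda^\pm\le\dx\,I$, and let $\xi$ and $P$ be as in Theorem~\ref{thm:main}. Suppose that \eqref{C2} and \eqref{C3} hold and that
$(1+\xi\dt)\Lambda^\pm(P_j^\pm-P_{j\pm1}^\pm)>\xi\dx\,P_j^\pm$ for all $j$. Then \eqref{eq:ISS} and \eqref{eq:Lyap} hold with the constants of Theorem~\ref{thm:main}.
\end{Cc}

\section{Applications and examples}\label{sec:appl}

In both examples $k=2$ and $m=1$.

\subsection{Linear systems with constant speeds}

Let $\Lambda^\pm=\lambda^\pm>0$ be constant, and take $P_j^\pm=p^\pm e^{\mp\mu x_j}$ with $p^\pm,\mu>0$. Then $P_{j\pm1}^\pm=e^{-\mu\dx}P_j^\pm$, so \eqref{C1} holds exactly when
\[
\eta:=(1+\xi\dt)\min\{\lambda^+,\lambda^-\}\,\frac{1-e^{-\mu\dx}}{\dx}-\xi>0 .
\]
Since $x_{-1}+x_0=0$ and $x_{J-1}+x_J=2l$, condition \eqref{C3} becomes
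\[
(K^-)^2\le\frac{\lambda^-p^-}{\lambda^+p^+},\qquad
(K^+)^2\le\frac{\lambda^+p^+}{\lambda^-p^-}\,e^{-2\mu l}.
\]
Condition \eqref{C2} holds, for instance, if each $\Pi_j$ is diagonal with entries in $[0,2/\dt]$. Under these conditions and $\lambda^\pm\dt\le\dx$, Corollary~\ref{cor} gives discrete ISS with rate $\eta$. This is the rate computed in \cite[Section~4.1]{BW}.

\subsection{The CFL condition in the ghost cells}\label{sec:ghost}

Take $\dx=\dt=1$, and let all speeds equal $1$ except $\Lambda_{-1}^+=3$. These are samples of smooth positive functions, and $\dt\,\Lambda_j^\pm\le\dx$ for $0\le j\le J-1$. Choose
\[
\xi=\tfrac12,\qquad \Pi_j=\tfrac14I,\qquad P_j^\pm=2^{\mp j},\qquad K^-=0,\qquad K^+=2^{-J},\qquad\Psi=0 .
\]
Then $\Theta_j^\pm\ge\frac14P_j^\pm$, $M_j=\frac7{16}P_j$ and $G=\diag\{2^{-J-1},\frac12\}$, so \eqref{C1}--\eqref{C3} hold. However, $W_{-1}^{+,n}=0$, and the scheme gives $W_0^{+,n+1}=-\frac32W_0^{+,n}$. If $W_0^{+,0}=1$ and all other interior initial values vanish, then $\cL^0=1$ and $\cL^n\ge(9/4)^n$, which contradicts \eqref{eq:Lyap}. Hence the ghost-cell speeds cannot be omitted from \eqref{CFL}.

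\section{Conclusion}

Under \eqref{CFL} and \eqref{C1}--\eqref{C3}, the discrete ISS theorem of \cite{BW} follows from four inequalities and a geometric series. Each hypothesis has one role. Condition \eqref{C2} makes the source step non-expansive, and \eqref{CFL} makes the coefficients of the upwind step non-negative. Condition \eqref{C3} ensures that the feedback returns no more energy than leaves the domain, and \eqref{C1} supplies the contraction factor $1-\eta\dt$. Since the argument relies on non-negative coefficients, it does not apply as it stands to higher-order linear schemes.

\end{document}
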